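# Non-Adaptive Process Tomography with Blocks of $t$ Channel Uses: The Optimal Exponent at Every Fixed Kraus Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many uses of a quantum channel must be processed jointly to make up for the absence of feedback? We study non-adaptive strategies whose experiments each involve at most $t$ parallel uses, with arbitrary ancillas, entangled inputs and joint measurements. Fix a bound $r\ge2$ on the Kraus rank, and let $2\le d_{\rm in}\le d_{\rm out}$ and $\varepsilon\le1/16$. Up to factors logarithmic in $d_{\rm in}$ and constants depending on $r$, tomography to diamond distance $\varepsilon$ takes $d_{\rm in}^2d_{\rm out}/\varepsilon^2$ uses if $t<r$, and
$$\frac{d_{\rm in}d_{\rm out}}{\varepsilon^2}\,\max\Big\{1,\frac{d_{\rm in}}t\Big\}^{1-2^{2-r}}$$
uses if $t\ge r$. Thus pairs of uses give a near-optimal rate at rank two. From rank three on, blocks of nearly $d_{\rm in}$ uses are needed to match adaptive single-use experiments. We obtain the same exponents for non-adaptive tomography of rank-$r$ states to small infidelity, in dimension at least $768r$.

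---

Quantum process tomography aims at a classical description of an unknown channel $\mathcal N:\mathbb C^{d_{\rm in}\times d_{\rm in}}\to\mathbb C^{d_{\rm out}\times d_{\rm out}}$ that is accurate to $\varepsilon$ in the diamond norm. Oufkir [Ouf23] found its cost, up to a logarithm, for strategies that fix all experiments in advance and measure after every use. He asked what adaptivity and entanglement between uses can add.

For channels of bounded Kraus rank, either resource alone gives the rate $d_{\rm in}d_{\rm out}/\varepsilon^2$ up to a logarithm. One can use feedback between single-use experiments [CO26], or one joint measurement on all the uses [MB25, CGO+26]. We determine how much joint processing is needed when there is no feedback.

**Contribution** For $r\ge2$ and $t,z\ge1$, define
$$R(z)=R_{r,t}(z)=\begin{cases}z&\text{if }t<r,\\ \max\{1,z/t\}^{1-2^{2-r}}&\text{if }t\ge r.\end{cases}$$
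Let $2\le d_{\rm in}\le d_{\rm out}$ and $\varepsilon\le1/16$. Let $N^\star$ be the optimal number of uses for learning channels of Kraus rank at most $r$ non-adaptively, with blocks of at most $t$ parallel uses. Theorems 2.1 and 3.1 give
$$\Omega_r\Big(\frac{R(d_{\rm in})}{\log d_{\rm in}}\Big)\le\frac{\varepsilon^2N^\star}{d_{\rm in}d_{\rm out}}\le O_r\big(R(d_{\rm in})+\log d_{\rm in}\big).$$
For $d_{\rm in}=d_{\rm out}=d$, the value of $\varepsilon^2N^\star$ up to logarithms is as follows.

| Kraus rank | $t<r$ | $r\le t\le d$ |
|---|---|---|
| $r=2$ | $d^3$ | $d^2$ |
| $r=3$ | $d^3$ | $d^{5/2}/t^{1/2}$ |
| $r=4$ | $d^3$ | $d^{11/4}/t^{3/4}$ |

The exponent of $d$ drops exactly when the block size reaches the Kraus rank. For fixed $r\ge3$, matching the adaptive single-use bound of [CO26] requires $t=\Omega_r(d_{\rm in}/\log^4d_{\rm in})$.

The same theorems cover states of rank at most $r$ in dimension $d\ge768r$. Learning them non-adaptively to infidelity $\delta\le2^{-11}$ takes $(d/\delta)R(1/\delta)$ copies, up to factors logarithmic in $1/\delta$ and constants depending on $r$.

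For the lower bound, we hide one Kraus operator on a random input direction and cover it with random isometries whose weights decay by repeated squaring. The upper bound has three ingredients:

- an identity that reconstructs a state from the marginals of its antisymmetric powers;
- a joint measurement that samples these marginals faster than post-selection would;
- an input state that reduces the dimension in which products of estimates are taken.

**Related work** At full Kraus rank, single-use experiments need $\Theta(d_{\rm in}^3d_{\rm out}^3/\varepsilon^2)$ uses, with or without adaptivity [SKKG22, Ouf23, BGM26]. The closest work on low rank is by Chen and Oufkir [CO26]. They give an adaptive single-use algorithm with $O(d_{\rm in}d_{\rm out}r^2\log(2d_{\rm in})/\varepsilon^2)$ uses, and a non-adaptive one for channels with a gapped Choi spectrum. Like them, we multiply independent estimates.

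For states in trace distance, the dependence on $t$ is known [CLL24, PSTW25, NZ26, KLMR26]. The rate is $\Theta(dr\max\{1,r/\sqrt t\}/\varepsilon^2)$ with or without adaptivity, so at fixed rank $t$ affects only constants.

In infidelity, non-adaptive single-copy measurements cost about $\delta^{-2}$, while collective or adaptive ones cost about $\delta^{-1}$ [HHJ+17, CHL+23]. Zhu and Hayashi [ZH18] showed that a fixed two-copy measurement is efficient at every state of a qubit, a precursor of our case $r=t=2$. Known unbiased estimators [PSTW25] lead to the exponent $1$ in place of $1-2^{2-r}$ (Remark 3.5).

## 1 Preliminaries

We write $a=d_{\rm in}$ and $b=d_{\rm out}$. The Choi operator of a map $\Phi$ is $C_\Phi=\sum_{i,j}|i\rangle\langle j|\otimes\Phi(|i\rangle\langle j|)$. For a channel, its rank is the Kraus rank. If $C_\Phi$ is Hermitian, then [Wat18]
$$\|\Phi\|_\diamond=\max_\sigma\|(\sqrt\sigma\otimes I)C_\Phi(\sqrt\sigma\otimes I)\|_1,\tag{1}$$
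where $\sigma$ ranges over states.

The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ and the infidelity is $1-F$. Both $\sqrt{1-F}$ and the Bures distance $D_B=(2-2\sqrt F)^{1/2}$ are metrics.

**Non-adaptive $t$-block strategies** A strategy is a list of experiments chosen in advance, possibly at random. An experiment prepares any state of $n\le t$ input systems and an ancilla, applies $\mathcal N^{\otimes n}\otimes\mathrm{id}$, and performs any POVM with finitely many outcomes. The strategy makes at most $N$ uses in total, and classical post-processing is unrestricted. It must succeed with probability at least $2/3$ on every channel of Kraus rank at most $r$. State tomography is the case $a=1$.

For a Haar unit vector $\psi\in\mathbb C^a$, the symmetric subspace formula gives
$$\mathbb E\,|\psi\rangle\langle\psi|^{\otimes l}\preceq\frac{l!}{a^l}\,I.\tag{2}$$
The unit sphere of $\mathbb C^a$ has an $\eta$-net of size at most $(1+2/\eta)^{2a}$ [Ver18].

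Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line. The symbols $\lesssim$, $\asymp$, $O_r$ and $\Omega_r$ hide constants depending only on $r$.

## 2 Lower bound

**Theorem 2.1.** *Let $r\ge2$ and $t\ge1$, and consider non-adaptive $t$-block strategies.*

*(a) Let $2\le a\le b$ and $\varepsilon\le1/16$. Learning channels of Kraus rank at most $r$ to diamond distance $\varepsilon$ requires*
$$N=\Omega\Big(\frac{ab\,R(a)}{r^2\varepsilon^2\log a}\Big).$$

*(b) Let $d\ge768r$ and $\delta\le2^{-11}$. Learning states on $\mathbb C^d$ of rank at most $r$ to infidelity $\delta$ requires*
$$N=\Omega\Big(\frac{d\,R(1/\delta)}{r^2\delta\log(1/\delta)}\Big).$$

*Proof.* One construction serves both parts. In (a) put $w=1$. In (b) put $a=1$, $b=d$ and $w=1024\delta$. Set
$$\nu=w/a\le1/2,\qquad c=1-\sqrt{1-w}\le w,\qquad L=1+\log(1/\nu).$$
Let $\mu_0,\dots,\mu_{r-2}$ be positive weights, chosen below, with sum $1$ and $\mu_0\ge1/2$. Independently draw Haar isometries $U_0,\dots,U_{r-2}:\mathbb C^a\to\mathbb C^b$ and Haar unit vectors $\psi\in\mathbb C^a$ and $\phi\in\mathbb C^b$. Put $\Psi=|\psi\rangle\langle\psi|$. The $r$ operators
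$$K_0=\sqrt{\mu_0}\,U_0(I-c\Psi),\qquad K_j=\sqrt{\mu_j}\,U_j\ \ (1\le j\le r-2),\qquad K_*=\sqrt{\mu_0w}\,|\phi\rangle\langle\psi|$$
satisfy $\sum K^\dagger K=I$, so they define a channel $\mathcal N_\phi$. We reveal $\psi$ and the $U_j$ after the experiments, and only $\phi$ remains to be estimated.

Let $P_x$ be the probability of outcome $x$. A dot denotes the derivative in $\phi$ along a uniformly random unit vector $h\perp\phi$. The average Fisher information is
$$\mathcal I=\mathbb E\sum_{x:\,P_x>0}\dot P_x^2/P_x,$$
where the expectation is over the channel, $h$, and the randomness of the strategy. The experiments are conditionally independent, so $\mathcal I$ is the sum of their Fisher informations.

The following variant of the van Trees inequality [GL95] shows that a successful learner needs large $\mathcal I$.

**Lemma 2.2.** *For any unit vector estimator $\hat\phi$, the error $s=(1-|\langle\hat\phi|\phi\rangle|^2)^{1/2}$ satisfies $\mathbb E[1/s]\le3+2\sqrt{\mathcal I/b}$.*

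*Proof.* Fix the revealed variables, the strategy and the outcome $x$, and hence $\hat\phi$. Up to a phase, $\phi=\cos\vartheta\,\hat\phi+\sin\vartheta\,\chi$ with $\chi\perp\hat\phi$ uniform. The angle has density proportional to $\sin^{2b-3}\vartheta\cos\vartheta$ on $[0,\pi/2]$, and $s=\sin\vartheta$.

The derivative of $P_x\sin^{2b-3}\vartheta\cos^2\vartheta$ integrates to zero. Therefore
$$\mathbb E_\phi\Big[P_x\Big(\frac{2b-3}s-(2b-1)s\Big)\Big]=-\mathbb E_\phi[\cos\vartheta\,\partial_\vartheta P_x]\le\mathbb E_\phi\|\nabla P_x\|.$$
The gradient is taken in $\phi^\perp$, so $\|\nabla P_x\|^2=(2b-2)\mathbb E_h\dot P_x^2$. It vanishes wherever $P_x=0$. Sum over $x$, average over the other variables and apply Cauchy–Schwarz:
$$(2b-3)\,\mathbb E[1/s]\le2b-1+\sqrt{(2b-2)\mathcal I}.$$
The claim follows because $b\ge2$. ∎

Next we show that a fixed measurement vector is rarely almost orthogonal to a random Kraus operator. The integration by parts is in the spirit of Stein's method on compact groups [Mec08].

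**Lemma 2.3.** *Let $A\in\mathbb C^{b\times a}$ be nonzero, let $U$ be a Haar isometry, and put $Z=b|\mathrm{Tr}(A^\dagger U)|^2/\|A\|_2^2$. For every $\xi>0$,*
$$\mathbb E\frac\xi{\xi+Z}\le L\xi+2\nu.$$

*Proof.* We first show that for all $s>0$,
$$\mathbb E\frac{s^2}{(Z+s)^2}\le s+\nu.\tag{3}$$
If $a=1$, then $Z$ has density at most $1$ and (3) follows by integration.

Otherwise $\nu\ge1/b$. Extend $U$ to a Haar unitary and write $Z=bY$, where $Y=|z|^2$, $z=\mathrm{Tr}(BU)$ and $\|B\|_2=1$. Let $(T_l)$ be an orthonormal basis of Hermitian matrices, and let $\partial_l$ differentiate along $Ue^{i\theta T_l}$. With $\zeta=\mathrm{Tr}[(BU)^2]$, we have
$$\sum_l|\partial_lz|^2=1,\qquad\sum_l(\partial_lz)^2=-\zeta,\qquad\sum_l\partial_l^2z=-bz.$$
Hence $\sum_l\partial_l^2Y=2-2bY$ and $\sum_l(\partial_lY)^2\le2Y(1+|\zeta|)$.

Invariance of Haar measure gives $\mathbb E\sum_l\partial_l^2\log(Y+s/b)=0$. Substituting and rearranging,
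$$\mathbb E\frac{s^2}{(Z+s)^2}\le s+\mathbb E\frac{|\zeta|\,sZ}{(Z+s)^2}\le s+\frac{\mathbb E|\zeta|}4.$$
The number $\zeta$ is the difference of the traces of $(BU)^{\otimes2}$ on the symmetric and antisymmetric subspaces. Schur orthogonality gives $\mathbb E|\zeta|^2\le2/(b(b-1))\le4/b^2$, which proves (3).

For $\xi\le1$, we deduce
$$\mathbb E\frac\xi{\xi+Z}=\xi\int_\xi^\infty\mathbb E(Z+s)^{-2}\,ds\le\xi\log\frac1\xi+\xi+\nu\le L\xi+2\nu,$$
using $\xi\log(\nu/\xi)\le\nu$. For $\xi>1$ the claim is trivial. ∎

The main step bounds the information in one block.

**Lemma 2.4.** *The weights can be chosen, depending only on $r,t,\nu$, so that every experiment with $n\le t$ uses has*
$$\mathcal I\le Cr^2L\,\frac{n\nu}{R(1/\nu)}.$$

*Proof.* Purifying the input and refining the POVM cannot decrease $\mathcal I$. So let the input be $|\Omega\rangle$ and the POVM be $\{|m_x\rangle\langle m_x|\}$. Write $\langle\cdot\rangle$ for expectation in $\Omega$, and $\Psi_S$ for the product of the copies of $\Psi$ at the positions in $S$.

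For a word $\alpha\in\{0,\dots,r-2,*\}^n$, put
$$f_\alpha=\langle m_x|K_{\alpha_1}\otimes\dots\otimes K_{\alpha_n}\otimes I|\Omega\rangle,\qquad\mu(\alpha)=\prod_{i:\,\alpha_i\ne*}\mu_{\alpha_i},$$
leaving the dependence on $x$ implicit. Then $P_x=\sum_\alpha|f_\alpha|^2$. If the stars of $\alpha$ occupy the set $S$, then $h\perp\phi$ gives
$$\sum_x|\dot f_\alpha|^2=|S|\,\Big\langle\bigotimes_iK_{\alpha_i}^\dagger K_{\alpha_i}\Big\rangle\le|S|\,w^{|S|}\mu(\alpha)\langle\Psi_S\rangle.\tag{4}$$
The middle expression sums over $\alpha$ to $\mu_0w\sum_i\langle\Psi_i\rangle$. Since $\dot P_x^2/P_x\le4\sum_\alpha|\dot f_\alpha|^2$, we always have $\mathcal I\le4n\nu$. This proves the lemma when $t\nu>1/108$, because then $R(1/\nu)\le108r$. From now on, assume $t\nu\le1/108$.

*Step 1: pairing words.* Call a word *masked* if it has exactly one star and omits some letter of $\{0,\dots,r-2\}$. Call every other word containing a star *exposed*.

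For a masked word $\alpha$, let $j$ be its least omitted letter, and obtain $\alpha'$ by replacing the star with $j$. The pair $(\alpha',j)$ determines $\alpha$, so each word arises as $\alpha'$ fewer than $r$ times. Thus
$$P_x\ge\sum_{\rm exposed}|f_\alpha|^2+\sum_{\rm masked}\big(|f_\alpha|^2+|f_{\alpha'}|^2/r\big).$$
By Cauchy–Schwarz, with the convention $0/0=0$,
$$\frac{\dot P_x^2}{4P_x}\le\sum_{\rm exposed}|\dot f_\alpha|^2+\sum_{\rm masked}G_\alpha,\qquad G_\alpha=\frac{|\dot f_\alpha|^2|f_\alpha|^2}{|f_\alpha|^2+|f_{\alpha'}|^2/r}.\tag{5}$$

Put $Q_j=\prod_{1\le i<j}t\mu_i$. By a union bound over positions, the one-star words containing all of $1,\dots,j-1$ have total weight $\sum\mu(\alpha)\le nQ_j$.

*Step 2: exposed words.* By (2) and (4), the words with at least two stars contribute at most $\sum_{l\ge2}l(n\nu)^l\le Cnt\nu^2$ to the expected sum of (5) over $x$. An exposed word with one star contains all $r$ letters. Such words contribute at most $n\nu Q_{r-1}$, and there are none if $t<r$.

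*Step 3: averaging over the omitted isometry.* Fix $x$ and a masked word with its star at position $i$ and least omitted letter $j$. Define $A\in\mathbb C^{b\times a}$ so that $\mathrm{Tr}(A^\dagger X)$ is the amplitude obtained by putting $X$ in place of $K_*$. The matrix $A$ does not depend on $\phi$, $h$ or $U_j$.

Put $u=w\|A\psi\|^2$ and $v=\|A\|_2^2$. We may assume $v>0$. Then
$$\mathbb E_{\phi,h}|\dot f_\alpha|^2\le u/b,\qquad\mathbb E_{\phi,h}|\dot f_\alpha|^2|f_\alpha|^2\le u^2/b^2.$$
Also $f_{\alpha'}=\sqrt{\mu_j}\,\mathrm{Tr}(\tilde A^\dagger U_j)$, where $\tilde A=A$ for $j\ge1$ and $\tilde A=A(I-c\Psi)$ for $j=0$. In both cases $\|\tilde A\|_2^2\ge v-u$.

If $u\le v/2$, apply Lemma 2.3 with $\xi=rb|f_\alpha|^2/(\mu_j\|\tilde A\|_2^2)$. The bound $G_\alpha\le|\dot f_\alpha|^2$ is always available and covers $u>v/2$. Together they give
$$b\,\mathbb E_{\phi,h,U_j}G_\alpha\le2rL\min\Big\{u,\frac{u^2}{\mu_jv}\Big\}+2\nu u.\tag{6}$$

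*Step 4: averaging over the hidden input.* The matrix $A$ depends on $\psi$ through the letters $0$. Over their positions, expand
$$\bigotimes(I-c\Psi)=\sum_{k\ge0}(-c)^kD_k,\qquad D_k=\sum_{|S|=k}\Psi_S.$$
This gives $A=\sum_kA_k$, where $A_0$ does not depend on $\psi$. Put $A'=A-A_0$ and $\theta=w\|A_0\psi\|^2/\|A_0\|_2^2$, with $\theta=0$ if $A_0=0$. By (2), $\mathbb E_\psi\theta^2\le2\nu^2$. We claim that
$$\min\Big\{u,\frac{u^2}{\mu_jv}\Big\}\le4w\|A'\psi\|^2+16\,\theta\|A'\|_2^2+\frac{64\,\theta^2\|A_0\|_2^2}{\mu_j}.\tag{7}$$
If $\|A'\psi\|\ge\|A_0\psi\|$, the first term bounds $u$. Otherwise $u\le4\theta\|A_0\|_2^2$. In that case, either $\|A'\|_2\ge\|A_0\|_2/2$ and the second term bounds $u$, or $v\ge\|A_0\|_2^2/4$ and the third term bounds $u^2/(\mu_jv)$.

Each matrix $B\in\{A,A',A_k\}$ is obtained by placing some operator $T$ on the positions other than $i$. Completeness of the POVM gives
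$$\frac1b\sum_x\|B\|_2^2=\langle T^\dagger T\rangle,\qquad\frac1b\sum_x\|B\psi\|^2=\langle\Psi_i\otimes T^\dagger T\rangle.$$
The operator $T^\dagger T$ is at most $\mu(\alpha)I$ for $A$, at most $\mu(\alpha)cD_1$ for $A'$, and equal to $\mu(\alpha)c^{2k}D_k^2$ for $A_k$. By (2),
$$\frac1b\sum_x\mathbb E\,u\le\nu\mu(\alpha),\qquad\frac1b\sum_x\mathbb E\,w\|A'\psi\|^2\le2t\nu^2\mu(\alpha),\qquad\frac1b\sum_x\mathbb E\,\theta^2\|A_0\|_2^2\le2\nu^2\mu(\alpha).$$

For the middle term of (7) we use Gaussian hypercontractivity: a real polynomial $f$ of degree $2k$ in Gaussian variables has $\|f\|_4\le3^k\|f\|_2$ [Jan97]. For homogeneous $f$ the same holds on the sphere, as one sees by separating the radial factor.

The entries of $A_k$ are homogeneous of degree $2k$ in the real coordinates of $\psi$. Minkowski's inequality therefore gives $(\mathbb E_\psi\|A_k\|_2^4)^{1/2}\le9^k\,\mathbb E_\psi\|A_k\|_2^2$. Moreover $D_k^2\preceq\sum_{l=k}^{2k}3^lD_l$, so (2) gives $\mathbb E\,c^{2k}\langle D_k^2\rangle\le2(3t\nu)^k$. Using $\|A'\|_2^2\le\sum_{k\ge1}2^k\|A_k\|_2^2$ and Cauchy–Schwarz,
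$$\frac1b\sum_x\mathbb E\,\theta\|A'\|_2^2\le2\sqrt2\,\nu\,\mu(\alpha)\sum_{k\ge1}(54t\nu)^k\le Ct\nu^2\mu(\alpha).$$
With (6) and (7), these bounds give $\sum_x\mathbb EG_\alpha\le CrL\,\mu(\alpha)\nu^2(t+1/\mu_j)$.

*Step 5: choosing the weights.* Summing over all words,
$$\mathcal I\le CrLn\Big[t\nu^2+\nu^2\sum_{j=0}^{r-2}\frac{Q_j}{\mu_j}+\nu\,Q_{r-1}\mathbf 1_{t\ge r}\Big].$$
If $t<r$, take $\mu_j=1/(2r)$ for $j\ge1$. The bracket is then at most $Cr\nu^2$.

If $t\ge r$, put $y=(t\nu)^{2^{2-r}}$ and take $\mu_j=y^{2^{j-1}}/(2t)$ for $j\ge1$. Then $\mu_0\ge1/2$, and
$$Q_j/\mu_j=2^{2-j}t/y\quad(j\ge1),\qquad Q_{r-1}\le y^{2^{r-2}-1}=t\nu/y.$$
The bracket is at most $Ct\nu^2/y=C\nu/R(1/\nu)$. ∎

By additivity, the whole strategy has $\mathcal I\le Cr^2LN\nu/R(1/\nu)$. It remains to bound $\mathcal I$ from below.

For (a), let $\mathcal N_{\hat\phi}$ be the member of the family nearest to the output. On success,
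$$s\le2\mu_0s\le\|\mathcal N_\phi-\mathcal N_{\hat\phi}\|_\diamond\le2\varepsilon.$$
Hence $\mathbb E[1/s]\ge1/(3\varepsilon)$, and Lemma 2.2 gives $\mathcal I\ge b/(200\varepsilon^2)$.

For (b), the channel $\mathcal N_\phi$ is a state $\rho_\phi$ and the $U_j$ are vectors. Let $\rho_\chi$ be the member of the family with the largest fidelity with the output. On success, $1-F(\rho_\phi,\rho_\chi)\le4\delta$. This infidelity is at least the weight of $\rho_\phi$ outside the support of $\rho_\chi$. So the squared distance from $\phi$ to that support is at most $4\delta/(\mu_0\nu)\le1/128$.

By Markov's inequality, with probability at least $5/6$ the projection of $\phi$ on the span of the $U_j$ has squared norm at most $6r/d\le1/128$. Choose a unit vector $\hat\phi$ orthogonal to the $U_j$ such that $\chi$ lies in the span of $\hat\phi$ and the $U_j$. Then $s\le1/8$ with probability at least $1/2$, and Lemma 2.2 gives $\mathcal I\ge d/4$. Finally, $R(1/\nu)\ge R(1/\delta)/1024$. ∎

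## 3 Upper bound

**Theorem 3.1.** *Let $r\ge2$, $t\ge1$ and $0<\varepsilon,\delta\le1/2$.*

*(a) For $2\le a\le b$, a non-adaptive $t$-block strategy learns channels of Kraus rank at most $r$ to diamond distance $\varepsilon$ with*
$$N=O_r\Big(\frac{ab}{\varepsilon^2}\big(R(a)+\log a\big)\Big).$$
*It uses ancillas, but its inputs are not entangled across uses.*

*(b) A non-adaptive $t$-block strategy learns states on $\mathbb C^d$ of rank at most $r$ to infidelity $\delta$ with*
$$N=O_r\Big(\frac d\delta\big(R(1/\delta)+\log(1/\delta)\big)\Big).$$

Both parts use one estimator for a state $\rho=\sum_{i=1}^r\lambda_i|v_i\rangle\langle v_i|$ on $\mathbb C^D$, where $\lambda_1\ge\dots\ge\lambda_r\ge0$. Define
$$e_j=\sum_{|S|=j}\prod_{i\in S}\lambda_i,\qquad q_j=\sum_{|S|=j}\Big(\prod_{i\in S}\lambda_i\Big)\sum_{i\in S}|v_i\rangle\langle v_i|.$$
Thus $e_0=e_1=1$, $q_0=q_{r+1}=0$ and $q_1=\rho$. If $\mathsf A$ projects onto the antisymmetric subspace of $j$ systems, then $\mathsf A\rho^{\otimes j}$ has trace $e_j$ and one-system marginal $q_j/j$.

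Put $s_j=\sqrt{e_je_{j-1}}$ and, when $e_{j-1}>0$, put $\kappa_j=e_j/e_{j-1}$. We have $e_j\asymp\lambda_1\cdots\lambda_j$ and $\kappa_j\asymp\lambda_j$. Newton's inequalities $e_{j+1}e_{j-1}\le e_j^2$ show that $\kappa_j$ is non-increasing and that $s_{j+1}s_{j-1}\le s_j^2$.

**Lemma 3.2.** *For $j\ge1$, we have $0\preceq q_j\preceq e_jI$ and $q_j^2\preceq s_j^2\rho$. If $e_{k-1}>0$, then*
$$\rho=\sum_{j=1}^{k-1}\frac{q_j^2-q_{j+1}q_{j-1}}{e_je_{j-1}}+\frac{q_k}{e_{k-1}}.\tag{8}$$

*Proof.* All these matrices commute, and $0\preceq q_j\preceq e_jI$ by definition. Comparing eigenvalues gives the Faddeev–LeVerrier recursion $q_{j+1}=\rho(e_jI-q_j)$. Hence $q_j\preceq e_{j-1}\rho$, and so $q_j^2\preceq s_j^2\rho$.

Using the recursion twice gives $q_{j+1}(e_{j-1}I-q_{j-1})=q_j(e_jI-q_j)$. The $j$-th summand of (8) therefore equals $q_j/e_{j-1}-q_{j+1}/e_j$, and the sum telescopes. ∎

Projecting $j$ copies onto the antisymmetric subspace succeeds only with probability $e_j$. A larger block does better, because the projector acts only on a register that carries no information about $\rho$. We can therefore prepare that register ourselves. The freedom to discard it is familiar from state purification [CEM99].

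**Lemma 3.3.** *Let $1\le j\le r$, $\tau\ge j$ and $n,b\ge1$ be integers, and put*
$$V_{j,\tau}=\prod_{i\le j}\lambda_i(\lambda_i+1/\tau).$$
*A batch of $n$ non-adaptive measurements, each on $\tau$ copies of $\rho$, yields a number $\hat e\ge0$ and a Hermitian matrix $\hat q$ with the following property. For any fixed list of at most $\exp(30b)$ pairs of vectors $(x,x')$, with probability at least $1-1/(100r)$,*
$$|\hat e-e_j|\lesssim\sqrt{V_{j,\tau}/n},\qquad|\langle x|\hat q-q_j|x'\rangle|\lesssim\sqrt{bV_{j,\tau}/n}\;\|x\|\|x'\|\quad\text{for all listed pairs}.$$

*Proof.* Let $\mathsf A$ antisymmetrize the first $j$ of $\tau$ systems. Schur–Weyl duality decomposes $(\mathbb C^D)^{\otimes\tau}=\bigoplus_\Lambda\mathcal U_\Lambda\otimes\mathcal S_\Lambda$, with
$$\rho^{\otimes\tau}=\bigoplus_\Lambda\rho_\Lambda\otimes I,\qquad\mathsf A=\bigoplus_\Lambda I\otimes\mathsf A_\Lambda.$$
Measure $\Lambda$ and record the weight $W=\mathrm{Tr}\,\mathsf A_\Lambda/\dim\mathcal S_\Lambda$. If $W>0$, replace the state of $\mathcal S_\Lambda$ by $\mathsf A_\Lambda/\mathrm{Tr}\,\mathsf A_\Lambda$. The expectation of $W$ times the resulting state is $\mathsf A\rho^{\otimes\tau}$. So the state $\sigma$ of the first system satisfies $\mathbb E[W\sigma]=q_j/j$, and $\mathbb EW=e_j$.

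By Schur's lemma, $W$ is the eigenvalue on block $\Lambda$ of $\bar{\mathsf A}$, the average of the antisymmetrizers of all $j$-subsets of positions. Work in an eigenbasis of $\rho$. An antisymmetrizer annihilates every basis word with a repeated letter on its positions. Hence, on the invariant subspace with letter counts $\mathbf n=(n_1,\dots,n_r)$,
$$0\preceq\bar{\mathsf A}\preceq\binom\tau j^{-1}\sum_{|S|=j}\prod_{i\in S}n_i\cdot I.$$
The counts are multinomial, so $\mathbb E\prod_{i\in S}n_i^2\le\prod_{i\in S}\tau\lambda_i(\tau\lambda_i+1)$. It follows that $\mathbb EW^2\lesssim V_{j,\tau}$.

Now measure the first system in a Haar basis, obtaining a vector $u$, and form $Y=(D+1)|u\rangle\langle u|-I$ as in [GKKT20]. Given $\Lambda$, we have $\mathbb EY=\sigma$. For unit $x$, (2) gives $\mathbb E(D|\langle x|u\rangle|^2)^l\le(l+1)!$. So for unit $x,x'$, the variable $\langle x|Y-\sigma|x'\rangle$ has sub-exponential norm at most $C$.

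Repeat this $n$ times and let $\hat e$ be the mean weight. Discard the $b$ trials with the largest weights, breaking ties by index, or all trials if $n\le b$. Set $\hat q=\frac jn\sum_{\rm kept}W_lY_l$.

By Markov's and Chebyshev's inequalities, except with probability $1/(200r)$,
$$M:=\Big(\sum_lW_l^2\Big)^{1/2}\lesssim\sqrt{nV_{j,\tau}},\qquad|\hat e-e_j|+\Big\|\frac jn\sum_lW_l\sigma_l-q_j\Big\|_2\lesssim\sqrt{V_{j,\tau}/n}.$$
Condition on all the labels $\Lambda$. The discarded terms $W_l\sigma_l$ have total norm at most $\sqrt b\,M$, and each kept weight is at most $M/\sqrt b$. Bernstein's inequality [Ver18] gives, for unit $x,x'$ and with failure probability at most $4\exp(-z)$,
$$\Big|\sum_{\rm kept}W_l\langle x|Y_l-\sigma_l|x'\rangle\Big|\le CM\big(\sqrt z+z/\sqrt b\big).$$
Take $z=30b+\log(800r)$ and apply a union bound. ∎

The algorithm substitutes these estimates in (8). It inserts a matrix $H$ in each product. For channels, $H$ will be close to the identity on the support of $\rho$ and have small rank, which limits the product of the two noise terms.

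**Algorithm 1.** The parameters are $\nu,\gamma\in(0,1)$, an integer $b$, a block size $t=r2^p\le1/\nu$ with $p\ge0$ an integer, and a Hermitian matrix $H$. Put $y_j=(t\nu)^{2^{j-r}}$ for $2\le j\le r$, and $y=y_2$. Let $\mathcal T=\{r,2r,4r,\dots,t\}$ and
$$N_\tau=\frac b{\nu\gamma^2}\quad(\tau<t),\qquad N_t=\frac b{\nu\gamma^2}\cdot\frac y{t\nu}.$$

1. For every $j\le r$ and $\tau\in\mathcal T$, run four independent batches of Lemma 3.3, each with $n_\tau=\lceil N_\tau/\tau\rceil$ measurements. The remaining steps are classical.
2. Let $\tilde e_j$ be the estimate of $e_j$ from the first batch with block size $t$, and put $\tilde e_0=1$. Let $k$ be the least $j\in\{2,\dots,r\}$ with $t\tilde e_j\le y_j\tilde e_{j-1}$, or $k=r+1$ if there is none.
3. For $j\le\min\{k,r\}$, let $\tau_j$ be the largest element of $\mathcal T$ not exceeding $\max\{r,\tilde e_{j-1}/\tilde e_j\}$, where division by zero gives $\infty$. Take $\hat e_j$, $\hat q_j$ and $\hat q_j'$ from the other three batches with block size $\tau_j$.
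4. With $\hat e_0=1$ and $\hat q_0'=\hat q_{r+1}=0$, return
$$\hat\rho=\sum_{j=1}^{k-1}\frac{\hat q_j\,H\,\hat q_j'-\hat q_{j+1}\,H\,\hat q_{j-1}'}{\hat e_j\hat e_{j-1}}+\frac{\hat q_k}{\hat e_{k-1}},$$
or return $0$ if a denominator vanishes.

The algorithm is non-adaptive and uses $O_r\big(\frac b{\nu\gamma^2}(R(1/\nu)+\log t)\big)$ copies.

**Correctness** Write $p_x=\langle x|\rho|x\rangle^{1/2}$.

**Proposition 3.4.** *Let $\gamma$ be sufficiently small in terms of $r$. Suppose that $\|H\|_\infty\le2$, that $\operatorname{rank}H\le mb$ for an integer $m\le b$, and that*
$$|\langle u|H-I|u'\rangle|\le\zeta\|u\|\|u'\|\quad\text{for all }u,u'\in\operatorname{supp}\rho.$$
*Fix a set $\mathcal X$ of at most $\exp(12b)$ unit vectors, which may depend on $\rho$. With probability at least $9/10$, all $x,x'\in\mathcal X$ satisfy*
$$|\langle x|\hat\rho-\rho|x'\rangle|\lesssim\zeta p_xp_{x'}+\gamma\sqrt\nu\,(p_x+p_{x'})+(\gamma+\sqrt m\,\gamma^2)\nu.\tag{9}$$

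*Proof.* We apply Lemma 3.3 to at most $4r$ batches and work on the event that all applications succeed. The first batches determine $k$ and the $\tau_j$, and are independent of the others. The lists for the $\hat q_j$ depend on the $\hat q_l'$, on which we condition. Each list used below has at most $\exp(30b)$ pairs.

Put $\eta=\gamma\sqrt\nu$ and $\pi_j=\prod_{i<j}t\lambda_i/(1+t\lambda_i)$. Note that $t\nu\le y_j\le1$ and $y_2\cdots y_{j-1}=y_j/y$.

*Step 1: the cutoff.* We claim that
$$\tilde e_j\in[e_j/2,2e_j]\ \text{ and }\ t\kappa_j\ge y_j/3\quad(2\le j<k),\qquad t\kappa_k\le3y_k\quad(\text{if }k\le r).\tag{10}$$
We have $\tilde e_1=1$. Let $2\le j\le\min\{k,r\}$, and assume (10) for smaller indices. Since $t\lambda_1\ge1$, we get
$$\pi_j\gtrsim y_j/y.\tag{11}$$
Hence $n_t\pi_j\gtrsim y_j/(t\nu\gamma)^2\ge1/(\gamma^2y_j)$. Also $V_{j,t}\asymp e_{j-1}^2\lambda_j(\lambda_j+1/t)/\pi_j$. With $T=e_{j-1}y_j/t$, Lemma 3.3 yields
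$$|\tilde e_j-e_j|\lesssim\gamma e_{j-1}\sqrt{y_j\lambda_j(\lambda_j+1/t)}\lesssim\gamma(e_j+T).$$
For small $\gamma$, the error is at most $(e_j+T)/8$.

If $j<k$, then $\tilde e_j>T/2$. This forces $e_j\ge T/3$, and so $|\tilde e_j-e_j|\le e_j/2$. If $j=k$, then $\tilde e_j\le2T$, which forces $e_j\le3T$. This proves (10) and (11).

*Step 2: the individual estimates.* For $j<k$, (10) gives $\tau_j\asymp\min\{t,1/\lambda_j\}$. If $k\le r$, then $\tau_k=t$ and $t\lambda_k\lesssim1$. In both cases $\tau_jV_{j,\tau_j}\lesssim s_j^2/\pi_j$.

Next, $N_{\tau_j}\pi_j\gtrsim b/\eta^2$. If $\tau_j=t$, this follows from (11), or from $\pi_1=1$. If $\tau_j<t$, then $t\lambda_j\gtrsim1$ and hence $\pi_j\gtrsim1$. Therefore, on the listed pairs,
$$|\hat e_j-e_j|\lesssim\eta s_j,\qquad|\langle x|\hat q_j-q_j|x'\rangle|\lesssim\eta s_j\|x\|\|x'\|,\tag{12}$$
and likewise for $\hat q_j'$.

For $k\le r$ and $x,x'\in\mathcal X$, (10) and (11) also give
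$$\frac{|\langle x|\hat q_k-q_k|x'\rangle|}{e_{k-1}}\lesssim\sqrt{\frac{b\kappa_k}{N_t\pi_k}}\lesssim\gamma\nu.\tag{13}$$
For $k=r+1$ the left side is zero.

*Step 3: the products.* Let $j<k$ and let $(i,l)$ be $(j,j)$ or $(j+1,j-1)$. If $i=r+1$ or $l=0$, the true and estimated products both vanish. Otherwise put $E=\hat q_i-q_i$ and $E'=\hat q_l'-q_l$, so that
$$\hat q_iH\hat q_l'-q_iq_l=q_i(H-I)q_l+q_iHE'+EH\hat q_l'.$$
By Lemma 3.2, $\|q_ix\|\le s_ip_x$. The first term thus contributes at most $\zeta s_is_lp_xp_{x'}$ to the $(x,x')$ entry. Applying (12) to the pair $(Hq_ix,x')$ bounds the second by $O_r(\eta s_is_lp_x)$.

For the third term, split the range of $H$ into at most $m$ orthogonal subspaces of dimension at most $b$. Apply (12) with the left vector in a $1/2$-net of each unit sphere. This gives $\|HE'x'\|\lesssim\sqrt m\,\eta s_l$. Since $E$ is independent of $\hat q_l'$, we may apply (12) to the pair $(x,H\hat q_l'x')$, obtaining
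$$|\langle x|EH\hat q_l'|x'\rangle|\lesssim\eta s_is_l(p_{x'}+\sqrt m\,\eta).$$
Now $s_is_l\le s_j^2=e_je_{j-1}$. Together with (13), this proves (9) when the true denominators are used.

*Step 4: the denominators.* For $j<k$, (10) gives $\kappa_j\ge\nu/3$. By (12) and monotonicity of $\kappa_j$, both $\hat e_j$ and $\hat e_{j-1}$ have relative error $O_r(\eta/\sqrt{\kappa_j})=O_r(\gamma)$. So each estimated denominator is at least half the true one.

The $(x,x')$ entry of the $j$-th summand of (8) has modulus at most $2\sqrt{\kappa_j}\,p_{x'}$, because $\|q_i\|_\infty\le\sqrt{\kappa_i}\,s_i$. That of the last term is at most $\sqrt{\kappa_k}\,p_{x'}$. Replacing the denominators therefore adds an error $O_r(\eta p_{x'})$. ∎

*Proof of Theorem 3.1(a).* Let $\mathcal X$ consist of the tensor products of vectors from $1/8$-nets of the unit spheres of $\mathbb C^a$ and $\mathbb C^b$. Then $|\mathcal X|\le\exp(12b)$. We first show that channels of Kraus rank at most $r$ satisfy
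$$\|\mathcal N-\mathcal M\|_\diamond\le4r\max_{x,x'\in\mathcal X}|\langle x|C_{\mathcal N}-C_{\mathcal M}|x'\rangle|.\tag{14}$$
The matrix in (1) has rank at most $2r$, so its trace norm is at most $2r$ times its operator norm. Expand a unit vector as $z=\sum_i|i\rangle\otimes z_i$ in an eigenbasis of $\sigma$. Since $\sum_i\sqrt{\sigma_i}\|z_i\|\le1$, the vector $(\sqrt\sigma\otimes I)z$ lies in the convex hull of the unit product vectors. Replacing the four factors by net points loses at most a factor $2$, which proves (14).

It therefore suffices to estimate each $\langle x|C_{\mathcal N}|x'\rangle$ to within $\varepsilon/(8r)$, and to output the best-fitting channel of Kraus rank at most $r$.

If $\min\{t,a\}<r$, apply Lemma 3.3 with $j=\tau=1$ to the Choi state $C_{\mathcal N}/a$. This takes $O_r(a^2b/\varepsilon^2)$ uses, as required.

Otherwise set $\nu=1/a$ and decrease $t$ to the largest $r2^p\le\min\{t,a\}$. This changes $R(a)$ by at most a factor $2$. Let $m=\min\{a,\lceil\gamma^{-2}\rceil\}$. Take $g_1,\dots,g_m$ to be independent Haar unit vectors of $\mathbb C^a$ if $m<a$, and the standard basis if $m=a$. At every use, send the second system of
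$$\frac1{\sqrt{2a}}\sum_{i=1}^a|i\rangle|i\rangle+\frac1{\sqrt{2m}}\sum_{i=1}^m|a+i\rangle|g_i\rangle\tag{15}$$
through the channel. The output $\rho$ has rank at most $r$, and its block on the first $a$ ancilla levels is $C_{\mathcal N}/(2a)$. We regard $\mathcal X$ as lying in this block, so that $p_x^2\le1/(2a)$ for $x\in\mathcal X$.

Let $H$ be twice the projector onto the last $m$ ancilla levels, so that it has rank $mb$. We bound $\zeta$ as in randomized trace estimation [Hut89]. Choose a basis $(M_\alpha)$ of the span of the Kraus operators with $\mathrm{Tr}(M_\alpha^\dagger M_\beta)=a\delta_{\alpha\beta}$, and put
$$\Delta_{\alpha\beta}=\frac1m\sum_i\langle g_i|M_\alpha^\dagger M_\beta|g_i\rangle-\delta_{\alpha\beta}.$$
If $m=a$, then $\Delta=0$. Otherwise $\mathbb E\Delta=0$, and each summand has variance at most $\|M_\alpha^\dagger M_\beta\|_2^2/a^2\le1$. So $\|\Delta\|_2\le\sqrt{10}\,r\gamma$ with probability at least $9/10$.

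Every vector $u$ in the support of $\rho$ is the image of (15) under $I\otimes\sum_\alpha z_\alpha M_\alpha$ for some $z$. For such vectors,
$$\|u\|^2\ge\tfrac12\|z\|^2,\qquad\langle u|H-I|u'\rangle=\tfrac12\langle z|\Delta|z'\rangle.$$
We may thus take $\zeta=\|\Delta\|_2$. Since $\sqrt m\,\gamma\le2$, Proposition 3.4 gives, with total probability at least $4/5$,
$$|2a\langle x|\hat\rho|x'\rangle-\langle x|C_{\mathcal N}|x'\rangle|\lesssim\gamma\qquad\text{for all }x,x'\in\mathcal X.$$
Take $\gamma$ to be $\varepsilon$ times a small constant depending on $r$. ∎

*Proof of Theorem 3.1(b).* Put $b=d$. If $\min\{t,1/\delta\}<r$, use Lemma 3.3 with $j=\tau=1$ and a net. With $O_r(d/\delta^2)$ copies, this estimates $\rho$ to within $\delta/(4r)$ in operator norm. The nearest state of rank at most $r$ is within $\delta$ of $\rho$ in trace norm, and hence in infidelity.

Otherwise run Algorithm 1 with $\nu=\delta$, $H=I$, $m=1$ and $\zeta=0$, decreasing $t$ as before. Let $\mathcal X$ consist of an eigenbasis of the support of $\rho$ and a $1/4$-net of the unit sphere of its kernel. Decomposing vectors into these at most $r+1$ components extends (9) to all unit vectors:
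$$|\langle x|\hat\rho-\rho|x'\rangle|\le C_r\gamma\big(\sqrt\delta\,(p_x+p_{x'})+\delta\big),\tag{16}$$
where $C_r$ depends only on $r$. Output any state $\tilde\rho$ of rank at most $r$ that satisfies (16) when put in place of $\rho$, including in $p_x$ and $p_{x'}$. With probability at least $9/10$, the true state is such a candidate.

Put $\omega=(\rho+\tilde\rho)/2$ and $\Delta=(\rho-\tilde\rho)/2$. Work in an eigenbasis of the support of $\omega$, and write $z=\omega_i+\omega_l$. Then $|\Delta_{il}|\lesssim\gamma(\sqrt{\delta z}+\delta)$. Also $|\Delta_{il}|\le z$, because $-\omega\preceq\Delta\preceq\omega$. Together these give $|\Delta_{il}|^2/z\lesssim\gamma\delta$.

The squared Bures distance is at most the Bures $\chi^2$-divergence [BOW19]. The sum below has at most $4r^2$ terms, so
$$D_B(\omega\pm\Delta,\omega)^2\le\sum_{i,l}\frac{2|\Delta_{il}|^2}{\omega_i+\omega_l}\lesssim\gamma\delta.$$
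By the triangle inequality, $1-F(\rho,\tilde\rho)\le D_B(\rho,\tilde\rho)^2\lesssim\gamma\delta$. Take $\gamma$ to be a small constant depending on $r$. ∎

**Remark 3.5 (growing rank).** For $t$ copies of a state of rank at most $r$, [PSTW25, Theorem 1.7] gives an unbiased estimator with
$$\operatorname{Var}\mathrm{Tr}(O\hat\rho)\le\frac2t\,\mathrm{Tr}(O^2\rho)+\frac r{t^2}\,\mathrm{Tr}(O^2)$$
for every Hermitian $O$. On the Choi state, each entry indexed by product vectors then has variance $O(1/(ta)+r/t^2)$. Median of means and (14) give $N=O(r^2ab(1+ra/t)/\varepsilon^2)$.

If $r\ge2+\log_2\log a$, then $a^{2^{2-r}}\le3$. So for these ranks, under the assumptions of Theorem 2.1(a), the complexity is $(ab/\varepsilon^2)\max\{1,a/t\}$ up to a factor $\mathrm{poly}(r)\log a$.

## 4 Conclusion and open questions

For fixed Kraus rank and $d_{\rm in}\le d_{\rm out}$, we determined the cost of non-adaptive process tomography for every size of parallel block, up to logarithms. The exponent $1-2^{2-r}$ comes from a spectrum whose small eigenvalues, multiplied by $t$, form a sequence $y,y^2,y^4,\dots$. This sequence gives both the weights of the hard channel and the thresholds of the algorithm.

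Several questions remain open. Which of the logarithmic factors are necessary? What is the sharp dependence on $r$ when it grows polynomially with the dimensions, and what happens when $d_{\rm in}>d_{\rm out}$? Can the final fit to a low-rank channel be done in polynomial time? Finally, our lower bound relies on the uses within a block being parallel. Can short sequential blocks do better?

## References

- [BGM26] C. Bravo-Prieto, W. Gong, A. A. Mele. Quantum memory advantage for quantum process tomography. arXiv:2607.13476.
- [BOW19] C. Bădescu, R. O'Donnell, J. Wright. Quantum state certification. STOC 2019.
- [CEM99] J. I. Cirac, A. K. Ekert, C. Macchiavello. Optimal purification of single qubits. Phys. Rev. Lett. 82, 1999.
- [CGO+26] K. Chen, F. Girardi, A. Oufkir, N. Yu, Z. Zhang. Quantum channel tomography: optimal bounds and a Heisenberg-to-classical phase transition. arXiv:2604.17369.
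- [CHL+23] S. Chen, B. Huang, J. Li, A. Liu, M. Sellke. When does adaptivity help for quantum state learning? FOCS 2023.
- [CLL24] S. Chen, J. Li, A. Liu. An optimal tradeoff between entanglement and copy complexity for state tomography. arXiv:2402.16353.
- [CO26] K. Chen, A. Oufkir. Near-optimal incoherent tomography of low-rank quantum channels. arXiv:2609.23752.
- [GKKT20] M. Guţă, J. Kahn, R. Kueng, J. A. Tropp. Fast state tomography with optimal error bounds. J. Phys. A 53, 2020.
- [GL95] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 1995.
- [HHJ+17] J. Haah, A. W. Harrow, Z. Ji, X. Wu, N. Yu. Sample-optimal tomography of quantum states. IEEE Trans. Inf. Theory 63, 2017.
- [Hut89] M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. Commun. Stat. Simul. Comput. 18, 1989.
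- [Jan97] S. Janson. *Gaussian Hilbert Spaces*, Chapter 5. Cambridge University Press, 1997.
- [KLMR26] U. Keskin, J. Luo, M. Majid, M. Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718.
- [MB25] A. A. Mele, L. Bittel. Optimal learning of quantum channels in diamond distance. arXiv preprint, 2025.
- [Mec08] E. Meckes. Linear functions on the classical matrix groups. Trans. Amer. Math. Soc. 360, 2008.
- [NZ26] A. Nayak, X. Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514.
- [Ouf23] A. Oufkir. Sample-optimal quantum process tomography with non-adaptive incoherent measurements. ISIT 2023.
- [PSTW25] A. Pelecanos, J. Spilecki, E. Tang, J. Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806.
- [SKKG22] T. Surawy-Stepney, J. Kahn, R. Kueng, M. Guţă. Projected least-squares quantum process tomography. Quantum 6, 2022.
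- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- [Wat18] J. Watrous. *The Theory of Quantum Information*. Cambridge University Press, 2018.
- [ZH18] H. Zhu, M. Hayashi. Universally Fisher-symmetric informationally complete measurements. Phys. Rev. Lett. 120, 2018.
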